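# A Short Proof of the Conic Reformulation of Distributionally Robust Two-Stage Uncapacitated Lot-Sizing

Claude

*Autonomous unpublished manuscript*

This note concerns uncapacitated two-stage lot-sizing with nonnegative costs, where the mean demand is only known to lie in an ellipsoid inside the nonnegative orthant. Zhang, Shen and Song (2016) showed that the distributionally robust models with lost sales, with backlogging and with neither are equivalent to mixed 0-1 conic quadratic programs. We give a short, self-contained proof that treats the three models together. It rests on one lemma, proved by the triangle inequality and a summation by parts. It needs no structure theorem for optimal production plans, no facility location formulation and no interchange of minimum and maximum.

*Key words:* distributionally robust optimization; two-stage lot-sizing; conic quadratic programming; node potentials

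## 1. Introduction

In the dynamic lot-sizing problem of Wagner and Whitin (1958), a planner decides when to set up production and how much to produce. In its two-stage version, the setups are fixed first and the quantities are chosen after demand is observed. Zhang et al. (2016) evaluate a setup decision by its worst expected cost over all demand distributions whose mean lies in an ellipsoid. They consider lost sales (LS-LS), backlogging (LS-B) and no backlogging (LS-NB). Their main result, Theorem 3, turns each of these min-max-min problems into a mixed 0-1 conic quadratic program (CQP) over the paths of an acyclic network. Their algorithms all start from this result.

Their proof, the only one we know, has several layers. For lost sales, three lemmas of Aksen et al. (2003) yield a facility location formulation, which is modified and then converted into a shortest path formulation. For backlogging, a separate formulation is derived from Theorem 5 of Pochet and Wolsey (1988). The maximum over means is then interchanged with the minimum over paths, and the setup variables are eliminated. These last two steps are written out for lost sales and asserted by analogy for the other models. General reductions of two-stage problems to static ones, such as Proposition A.4 of Subramanyam et al. (2017), do not remove the first layers, since they require the uncertainty to be in the objective already.

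We work directly with the inventory balance equations. Assign each period to the open period that can supply it most cheaply. The triangle inequality then shows both that this assignment is a path of the CQP and that its unit costs, used as multipliers of the balance equations, bound the cost of every production plan from below.

The ingredients are classical. Optimal activities that do not depend on demand are familiar from Leontief substitution models (Dantzig 1955). Veinott (1969) applied such models to inventory problems, and Zangwill (1969) treated backlogging as a single-source network flow. Our multipliers are the usual node potentials (Ahuja et al. 1993). Our interval argument is the standard reason why Voronoi cells in a graph are connected; see Erwig (2000) for these diagrams. Maximizing a linear function over an ellipsoid is routine in robust optimization (Ben-Tal and Nemirovski 1999). For lost sales, the cheapest-supplier formula and a one-directional interval argument already appear in the proof of Lemma 1 of Zhang et al. (2016), where they are applied to the imported facility location formulation.

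The contribution of this note is the shorter route:

1. One lemma, proved from the balance equations, replaces Lemma 1 and Theorems 1 and 2 of Zhang et al. (2016), together with the outside results on which they depend.
2. The reformulation follows for all three models at once by comparing objective values in both directions.

Section 2 presents the models, the lemma and the theorem. Section 3 concludes.

## 2. Models and Reformulations

### 2.1. The Two-Stage Models

Period $t\in\{1,\dots,T\}$ has a setup cost $c_t$, a unit production cost $p_t$, a unit holding cost $h_t$ and a unit shortage penalty $\pi_t$, all nonnegative. Given a set $\mathcal D$ of distributions for the demand $D\in\mathbb R^T_+$, the distributionally robust model is

$$
\text{(DRM)}\qquad \min_{y\in\{0,1\}^T}V(y),\qquad V(y)=c^{\mathrm T}y+\sup_{F\in\mathcal D}\mathbb E_F[f(y,D)].
$$

Let $\xi_t,s_t,r_t,L_t$ denote production, stock, backlog and lost demand. The second-stage cost is

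$$
\begin{aligned}
f(y,d)=\min\ &\sum_{t=1}^T(p_t\xi_t+h_ts_t+b_tr_t+\ell_tL_t)\\
\text{s.t. }\ &d_t-L_t=\xi_t+(s_{t-1}-r_{t-1})-(s_t-r_t), &&1\le t\le T,\\
&\xi_t=0\ \text{ if }y_t=0,\qquad L_t\le d_t, &&1\le t\le T,\\
&\xi,s,r,L\ge0,\qquad s_0=r_0=r_T=0,
\end{aligned}\tag{1}
$$

with $f(y,d)=\infty$ if there is no feasible plan. The three models are the following cases, where an infinite cost means that the variable is fixed at zero and its term is omitted.

| Model | Backlog cost $b_t$ | Lost-sale cost $\ell_t$ |
|---|---|---|
| LS-LS | $\infty$ | $\pi_t$ |
| LS-B | $\pi_t$ | $\infty$ |
| LS-NB | $\infty$ | $\infty$ |

LS-B also requires $s_T=0$; the argument below holds with or without this constraint. Zhang et al. (2016) write the setup condition as $\xi_t\le My_t$, with $M$ large enough to impose no capacity.

### 2.2. The Second-Stage Cost Function

Place the periods on a line, with an arc $t\to t+1$ of length $h_t$ and an arc $t+1\to t$ of length $b_t$. The distance from $k$ to $t$ is

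$$
\rho(k,t)=\sum_{i=k}^{t-1}h_i\quad(k\le t),\qquad \rho(k,t)=\sum_{i=t}^{k-1}b_i\quad(k>t).
$$

Supplying one unit in period $t$ from period $k$ costs $a_{k,t}=p_k+\rho(k,t)$. By the triangle inequality,

$$
a_{k,t}\le a_{k,\tau}+\rho(\tau,t),\quad\text{with equality if $\tau$ lies between $k$ and $t$.}\tag{2}
$$

Here and below, "between" includes the endpoints. Put $\theta_{k,t}=\min\{a_{k,t},\ell_t\}$.

A *schedule* is a partition of the periods into intervals, called *blocks*, with one period of each block marked as its *source*. In LS-LS and LS-NB the source must be the first period of its block. In LS-LS we also allow one-period blocks with no source. The *price vector* $q$ of a schedule has $q_t=\theta_{k,t}$ if the block of $t$ has source $k$, and $q_t=\pi_t$ if it has none.

Call $y$ *admissible* unless $y=0$ in LS-B or $y_1=0$ in LS-NB. In these two excluded cases, (1) is infeasible for every $d>0$.

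**LEMMA 1.** *Let $y\in\{0,1\}^T$ and $K=\{k:y_k=1\}$.*

*(a) Every schedule with sources in $K$ satisfies $f(y,d)\le q^{\mathrm T}d$ for all $d\in\mathbb R^T_+$.*

*(b) If $y$ is admissible, some schedule with sources in $K$ satisfies $f(y,d)=q^{\mathrm T}d$ for all $d\in\mathbb R^T_+$.*

PROOF. (a) If $q_t=\ell_t$, lose the demand $d_t$. Otherwise, produce it at the source of its block and move it along the line to $t$. Adding over $t$ gives a feasible plan with $s_T=0$ and cost $q^{\mathrm T}d$.

(b) In LS-LS, the constraints force $s_t=0$ and $L_t=d_t$ until the first setup. Make each such period a block with no source. It contributes $\pi_td_t$ to both sides, so we may delete it, and we are done if no period remains. We may therefore assume that $y_1=1$ when backlogging is forbidden. In all three models,

$$
u_t=\min_{k\in K}a_{k,t}
$$

is now finite for every $t$. Let $k(t)$ be the smallest minimizer.

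Let $k=k(t)$, and let $\tau$ lie between $k$ and $t$. For $l\in K$, subtract the equality (2) for $k$, whose terms are finite, from the inequality (2) for $l$. This gives

$$
a_{l,\tau}-a_{k,\tau}\ \ge\ a_{l,t}-a_{k,t}.
$$

The right side is nonnegative, and is positive if $l<k$. Hence $k(\tau)=k$, so each nonempty set $\{t:k(t)=k\}$ is an interval containing $k$. Without backlogging it begins at $k$, because $a_{k,t}=\infty$ for $t<k$. These intervals form a schedule with sources in $K$ and prices $q_t=\min\{u_t,\ell_t\}$.

We have $u_t\le a_{t,t}=p_t$ for $t\in K$. Minimizing (2) over $k\in K$, for adjacent periods in both orders, gives $-b_t\le u_{t+1}-u_t\le h_t$. For any $d\ge0$ and any feasible plan, the balance equations and summation by parts now yield

$$
\begin{aligned}
q^{\mathrm T}d&\le\sum_{t=1}^Tu_t(d_t-L_t)+\sum_{t=1}^T\ell_tL_t\\
&=\sum_{t=1}^Tu_t\xi_t+\sum_{t=1}^{T-1}(u_{t+1}-u_t)(s_t-r_t)-u_Ts_T+\sum_{t=1}^T\ell_tL_t\\
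&\le\sum_{t=1}^T(p_t\xi_t+h_ts_t+b_tr_t+\ell_tL_t).
\end{aligned}
$$

The first line uses $0\le L_t\le d_t$. The last also uses $\xi_t=0$ for $t\notin K$ and $-u_T\le h_T$. Thus $q^{\mathrm T}d\le f(y,d)$, and (a) gives equality. □

### 2.3. The Equivalent Mixed 0-1 CQPs

We adopt the distributional set and assumptions of Zhang et al. (2016). Let $\mu>0$ and $\epsilon>0$, let $\Sigma$ be positive definite, and suppose that

$$
\Lambda=\{m:(m-\mu)^{\mathrm T}\Sigma^{-1}(m-\mu)\le\epsilon^2\}\subseteq\mathbb R^T_+,\qquad
\mathcal D=\{F\text{ on }\mathbb R_+^T:\mathbb E_F[D]\in\Lambda\}.\tag{3}
$$

Their three CQPs all have the form

$$
\min\ \ \epsilon\eta+\mu^{\mathrm T}q+c^{\mathrm T}\bar y\qquad\text{s.t.}\quad\|\Sigma^{1/2}q\|\le\eta,\tag{4}
$$

where $\bar y$ and $q$ are the following linear functions of constrained binary variables.

In $(P_{LS})$, the binary variables are $x_{k,\tau}$ for $1\le k<\tau\le T+1$ and $z_t$ for $1\le t\le T$, with

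$$
\begin{gathered}
\sum_{\tau>1}x_{1,\tau}+z_1=1=\sum_{k\le T}x_{k,T+1}+z_T,\\
\sum_{k<t}x_{k,t}+z_{t-1}=\sum_{\tau>t}x_{t,\tau}+z_t\quad(2\le t\le T),\\
\bar y_k=\sum_{\tau>k}x_{k,\tau},\qquad q_t=\sum_{k\le t}\sum_{\tau>t}\theta_{k,t}x_{k,\tau}+\pi_tz_t.
\end{gathered}
$$

Problem $(P_{NB})$ has the same form with $z=0$.

In $(P_B)$, the binary variables are $v_{i,k}$, $z_{k,k}$ and $w_{k,j}$ for $1\le i\le k\le j\le T$, with

$$
\begin{gathered}
\sum_{k\ge1}v_{1,k}=1,\qquad \sum_{k\ge t}v_{t,k}=\sum_{k<t}w_{k,t-1}\quad(2\le t\le T),\\
\sum_{i\le k}v_{i,k}=z_{k,k}=\sum_{j\ge k}w_{k,j}\quad(1\le k\le T),\\
\bar y_k=z_{k,k},\qquad q_t=\sum_{k<t}\sum_{j\ge t}\theta_{k,t}w_{k,j}+p_tz_{t,t}+\sum_{k>t}\sum_{i\le t}\theta_{k,t}v_{i,k}.
\end{gathered}
$$

In LS-B, our $\theta_{k,t}$ is their $\alpha_{k,t}$ for $k<t$ and their $\beta_{t,k}$ for $k>t$. For LS-NB, see Remark 1.

**THEOREM 1** (Zhang et al. 2016, Theorem 3). *Let the costs be nonnegative and let $\mathcal D$ be as in (3). For LS-LS, LS-B and LS-NB, problem (DRM) has the same optimal value as $(P_{LS})$, $(P_B)$ and $(P_{NB})$, respectively. The vector $\bar y$ of any optimal CQP solution is optimal for (DRM). Conversely, for any optimal $y$ of (DRM), there is an optimal CQP solution with $\bar y\le y$.*

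PROOF. We first read the binary solutions as schedules. In each CQP they are the 0-1 unit flows from node $1$ to node $T+1$ of an acyclic network, and so they are its paths.

- In $(P_{LS})$ and $(P_{NB})$, $x_{k,\tau}$ is an arc $k\to\tau$, representing the block $[k,\tau-1]$ with source $k$. The variable $z_t$ is an arc $t\to t+1$, representing the block $\{t\}$ with no source.
- In $(P_B)$, order the nodes as $1,1',1'',\dots,T,T',T'',T+1$. The variables $v_{i,k},z_{k,k},w_{k,j}$ are the arcs $i\to k'\to k''\to j+1$, which together represent the block $[i,j]$ with source $k$.

In both cases $\bar y$ is the indicator vector of the sources and $q$ is the price vector.

Next, $\Lambda=\{\mu+\epsilon\Sigma^{1/2}e:\|e\|\le1\}$, and $\mathcal D$ contains the point mass at each point of $\Lambda$. The Cauchy–Schwarz inequality therefore gives

$$
\sup_{F\in\mathcal D}\mathbb E_F[q^{\mathrm T}D]=\max_{m\in\Lambda}q^{\mathrm T}m=\mu^{\mathrm T}q+\epsilon\|\Sigma^{1/2}q\|.
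$$

Hence (4) is the problem of minimizing, over schedules $S$,

$$
W(S)=c^{\mathrm T}\bar y+\sup_{F\in\mathcal D}\mathbb E_F[q^{\mathrm T}D].
$$

By Lemma 1(a), every schedule satisfies $V(\bar y)\le W(S)<\infty$. Conversely, let $y$ minimize $V$. Then $f(y,\mu)<\infty$, so $y$ is admissible. Lemma 1(b) and $c\ge0$ give a schedule $S$ with $\bar y\le y$ and $W(S)\le V(y)$. These two inequalities show that $\min V=\min W$ and that both constructions take minimizers to minimizers. □

REMARK 1. Zhang et al. (2016) define $\theta_{k,t}=\min\{a_{k,t},\pi_t\}$ for lost sales and reuse the symbol in $(P_{NB})$. There it must be read with $\pi_t=\infty$, as our definition does. Otherwise, for $T=1$, $c_1=0$, $p_1=2$ and $\pi_1=1$, the value of $(P_{NB})$ would be half that of (DRM).

REMARK 2. Zhang et al. (2016) leave the signs of the costs implicit. Our proof uses the signs of $p,h,\pi$ only twice. Inequality (2) needs $h_t+b_t\ge0$ for $t<T$. When $s_T$ is not fixed at zero, we use $-u_T\le h_T$, which holds if $a_{k,T}+h_T\ge0$ for all $k$. If either condition fails, (1) is unbounded below at $y=(1,\dots,1)$. The proof thus covers all real $p,h,\pi$ for which the second stage is bounded below.

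The condition $c\ge0$ cannot be dropped from the theorem. In LS-NB with $T=2$, $c=(0,-1)$, $p=(0,10)$, $h=0$ and $\mu=(1,1)$, problem (DRM) has value $-1$, whereas $(P_{NB})$ has value $0$.

## 3. Conclusion

For fixed admissible setups, the cheapest supply costs identify a path and certify that it is optimal for every nonnegative demand. This fact gives all three conic reformulations. The ellipsoid serves only to rule out inadmissible setups and to evaluate the worst case of a linear function. Consequently, for nonnegative costs and admissible setups, the same comparison of $V$ and $W$ reduces the problem to one over schedules when the worst-case expectation is replaced by any monotone functional of the second-stage cost. The resulting objective need not be conic quadratic.
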